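\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Nul}{\mathcal N}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\toP}{\stackrel{p}{\longrightarrow}}

\title{\Large\bf An Anytime-Valid Partial Likelihood Test for the\\
Equality of Two Cumulative Incidence Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a test for the equality of two cumulative incidence functions that
keeps its level in every finite sample and under continuous monitoring in study
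time. Validity requires only the multiplicative intensity model with integrable
hazards. Censoring and entry may depend on the past in any way, risk sets may be
empty, and the competing hazards may differ between the groups. The statistic is
a sum over relabellings of the events of interest and is computed by a two-term
recursion. In contrast, every test supermartingale for this hypothesis is
powerless against continuous positive hazards. Suppose that the hazards are
positive and bounded and that the scaled numbers at risk converge uniformly to
continuous limits, which may be random and may vanish. Then our $p$-value decays
at the largest exponential rate that any valid test can attain. Under additional
root-$n$ regularity conditions, the logarithm of the statistic is below an oracle
log-likelihood ratio by at most $\frac12\log n+O_p(1)$ plus the regret of a
binary forecaster. An example shows that the constant $\frac12$ cannot be improved.
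\end{abstract}

\section{Introduction}

We consider the non-parametric comparison of the cumulative incidence functions
(CIFs) of one competing risk in two groups. The established procedures rest on the
estimator of Aalen and Johansen (1978). They include the tests of Gray (1988) and
Pepe (1991) and tests calibrated by the wild bootstrap; see Lin (1997), Bajorunaite
and Klein (2007) and Beyersmann et al.\ (2013). Dobler and Pauly (2014) study
omnibus tests of Kolmogorov--Smirnov and Cram\'er--von Mises type in the
multiplicative intensity model, with the aim of controlling the level in small
samples. Their theory is asymptotic and needs the scaled numbers at risk to
converge to deterministic functions bounded away from zero. In their simulations
with truncation and heavy censoring, these tests have sizes of up to about $0.25$
at the nominal level $0.05$.

The comparison of \emph{hazards} is in a better state. Under equal hazards, the
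group of the next event is drawn in proportion to the numbers at risk, whatever
the censoring and entry rules are. This gives the log-rank test and the partial
likelihood of Cox (1975). It also gives tests that are valid in finite samples and
at all stopping times; see ter Schure et al.\ (2024) and the preprint \emph{Test
martingales for right-censored data} (2026). The latter covers cause-specific
hazards and points out that its martingale is not by itself evidence about a CIF.
Musta and Patilea (2026) give anytime-valid bands in the different setting of
streaming observations and outline an extension to CIFs. The obstacle is that,
under equal CIFs, the group probabilities of the next event involve the unknown
ratio of the two survival functions, and hence the past of all four hazards.

In this paper we remove that obstacle. We sum over all ways of reassigning the
events of interest to the two groups and record the resulting change in the risk
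sets. This yields a Laurent polynomial in one variable. Multiplied by the
likelihood of any forecast of the group labels and evaluated at the true survival
ratio, it is a supermartingale under the null hypothesis. Minimizing over the
variable gives an observable statistic with a finite-sample guarantee. Under the
conditions of Section~\ref{sec:opt}, the minimization costs nothing to first order
and only a logarithmic term to second order. To our knowledge, no non-trivial test
for equal CIFs was previously known to be valid in this generality.

Several general ideas are borrowed. Growth rates of e-values are studied by
Gr\"unwald et al.\ (2024). Predictive numerators and minimization over nuisance
parameters are used in universal inference (Wasserman et al., 2020). That method
does not apply directly here, because the likelihood is unbounded over the null
hazards. The pasting argument behind Theorem~\ref{thm:no} is due to Ramdas et al.\
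(2022), who used it for exchangeability. Our converse bounds follow the arguments
of Bahadur (1967), Raghavachari (1970) and Rissanen (1986). The new ingredients are
the relabelling supermartingale and the duality which shows that it attains these
bounds.

Section~2 introduces the model and shows why the usual martingale approach fails.
Section~3 presents the test, its validity and its optimality. Two examples follow
in Section~4 and a discussion in Section~5. The theorems are proved in the Appendix.

\section{Notation, Model and Hypotheses}

We work on $[0,\tau]$, $\tau<\infty$, with a filtration $(\F_t)$ satisfying the
usual conditions. Let $N_{jk}$ count the observed events of cause $j=1,2$ in group
$k=1,2$. Cause~1 is of interest, and cause~2 collects all other causes. The four
processes have no common jumps. The numbers at risk $Y_1,Y_2$ are adapted,
left-continuous step processes with values in $\{0,1,\dots\}$, and $Y_1+Y_2\le n$
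for a constant $n$. We put $Y_k(\tau+)=Y_k(\tau)$. Our standing assumption is the
multiplicative intensity model
\begin{equation}\label{eq:model}
 N_{jk}\text{ has intensity }Y_k\alpha_{jk},\qquad j,k=1,2,
\end{equation}
with deterministic, integrable hazards $\alpha_{jk}\ge0$. It contains independent
right-censoring and left-truncation; see Andersen et al.\ (1993, Chapter~III). It
also contains designs in which entries and withdrawals react to earlier events in
either group.

The survival functions, the CIFs of cause~1 and the survival ratio are
\[
 S_k(t)=\exp\Big(-\int_0^t(\alpha_{1k}+\alpha_{2k})\Big),\qquad
 F_1^{(k)}(t)=\int_0^tS_k\alpha_{1k},\qquad \rho=S_1/S_2 .
\]
We test $H_=:\{F_1^{(1)}=F_1^{(2)}\text{ on }[0,\tau]\}$. Note that $\rho(0)=1$ and
that, almost everywhere,
\begin{equation}\label{eq:null}
 (\log\rho)'=\alpha_{12}+\alpha_{22}-\alpha_{11}-\alpha_{21},
 \qquad\text{and}\qquad
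 H_=\iff\alpha_{12}=\rho\,\alpha_{11}.
\end{equation}
An \emph{e-process} is a non-negative, adapted, right-continuous process whose
expectation at every stopping time is at most one under $H_=$.

To compare procedures, we vary the hazards while keeping the design fixed. Let
$\Nul_t$ be the set of hazard vectors that satisfy $H_=$ on $[0,t]$ and are bounded
and bounded away from zero. If the true hazards $\alpha$ are positive and bounded
and $\tilde\alpha\in\Nul_t$, put
\begin{equation}\label{eq:ell}
 \ell_t(\tilde\alpha)=\sum_{j,k}\Big\{\int_0^t\log\frac{\alpha_{jk}}{\tilde\alpha_{jk}}\dd N_{jk}
 -\int_0^tY_k(\alpha_{jk}-\tilde\alpha_{jk})\Big\},\qquad
 \mathrm dP^{\tilde\alpha}=e^{-\ell_t(\tilde\alpha)}\dd P\ \text{ on }\F_t .
\end{equation}
All compensators are bounded. By Girsanov's theorem for counting processes,
$P^{\tilde\alpha}$ is therefore a probability measure under which \eqref{eq:model}
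holds on $[0,t]$ with $\tilde\alpha$ in place of $\alpha$. Under random
right-censoring it is the model with hazards $\tilde\alpha$ and unchanged censoring
distributions.

The sequential tests for equal hazards use one process that is a supermartingale
under all null distributions. For CIFs such a process cannot detect anything.

\begin{thm}\label{thm:no}
Let the true hazards be continuous and positive, and otherwise arbitrary. Let
$M\ge0$, with $M_0\le1$, be a right-continuous supermartingale under
$P^{\tilde\alpha}$ for every $\tilde\alpha\in\Nul_\tau$. Then $\E M_\sigma\le1$
under $P$ for every stopping time $\sigma\le\tau$. In particular, rejecting when
$M$ reaches $1/\gamma$ has power at most $\gamma$.
\end{thm}

\section{The Testing Procedure}

\subsection{The Test Statistic}

Let $T_1<T_2<\dots$ be the observed event times of both causes, and let $k_i$ be
the group of the $i$th event. A \emph{relabelling} on $[0,t]$ is a
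right-continuous, integer-valued path $B$ with the following properties.
\begin{itemize}
\item $B$ can jump only at cause-1 events, by $+1$ if $k_i=1$ and by $-1$ if $k_i=2$.
\item $-Y_1(s+)\le B(s)\le Y_2(s+)$ for all $s\in[0,t]$.
\end{itemize}
We think of $B$ as the net number of individuals moved from the second risk set to
the first. Accordingly, define the new risk sets and the new labels by
\[
 Z_1(s)=Y_1(s)+B(s-),\quad Z_2(s)=Y_2(s)-B(s-),\quad
 l_i=\begin{cases}3-k_i&\text{if $B$ jumps at }T_i,\\ k_i&\text{otherwise.}\end{cases}
\]
The weight of $B$ and the generating function of all relabellings are
\begin{equation}\label{eq:Psi}
 w_t(B)=\prod_{T_i\le t}\frac{Z_{l_i}(T_i)}{Y_{k_i}(T_i)},\qquad
 \Psi_t(x)=\sum_Bw_t(B)\,x^{B(t)}=\sum_{b\in\mathbb Z}c_t(b)\,x^b .
\end{equation}
No enumeration is needed. Start from $c(b)=1$ for $-Y_1(0+)\le b\le Y_2(0+)$ and
$c(b)=0$ otherwise. At an event of cause $j$ in group $k$, replace $c(b)$ by
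\[
\begin{array}{ll}
 \{(Y_1+b)\,c(b)+(Y_2-b+1)\,c(b-1)\}/Y_1 & \text{if }(j,k)=(1,1),\\[2pt]
 \{(Y_2-b)\,c(b)+(Y_1+b+1)\,c(b+1)\}/Y_2 & \text{if }(j,k)=(1,2),\\[2pt]
 (Y_1+b)\,c(b)/Y_1 & \text{if }(j,k)=(2,1),\\[2pt]
 (Y_2-b)\,c(b)/Y_2 & \text{if }(j,k)=(2,2).
\end{array}
\]
After each event and each change of a risk set, delete the coefficients outside
$[-Y_1(s+),Y_2(s+)]$. Every step takes $O(n)$ operations.

The second ingredient is a \emph{forecaster}, that is, a pair of predictable
processes $q_1,q_2\ge0$ with $q_1+q_2=1$. Here $q_k(s)$ is our guess for the
probability that a cause-1 event at time $s$ belongs to group $k$. Let $Q_t$ be the
product of $q_{k_i}(T_i)$ over the cause-1 events in $[0,t]$. The test statistic is
\begin{equation}\label{eq:E}
 E_t=\frac{Q_t}{Y_1(0+)+Y_2(0+)+1}\ \inf_{x>0}\Psi_t(x).
\end{equation}
The minimization is convex in $\log x$.

A forecaster without tuning parameters is obtained by mixing Laplace's rule of
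succession over the partitions $\mathcal D_r$ of $[0,\tau]$ into $2^r$ equal cells:
\begin{equation}\label{eq:Q}
 Q_t=\sum_{r\ge0}2^{-r-1}\prod_{J\in\mathcal D_r}\frac{n_{1J}!\,n_{2J}!}{(n_{1J}+n_{2J}+1)!}.
\end{equation}
Here $n_{kJ}$ is the number of jumps of $N_{1k}$ in $J\cap[0,t]$. The corresponding
$q_k(s)$ is the factor by which $Q_{s-}$ would change if $N_{1k}$ jumped at $s$.
These two factors add up to one.

\subsection{Finite-Sample Validity}

\begin{thm}\label{thm:valid}
Assume \eqref{eq:model} and $H_=$. For every forecaster,
\[
 M_t=\frac{Q_t\,\Psi_t(\rho(t))}{Y_1(0+)+Y_2(0+)+1}
\]
is a non-negative supermartingale with $M_0=1$. Hence $E\le M$ is an e-process, and
\[
 P\Big(\sup_{t\le\tau}E_t\ge1/\gamma\Big)\le\gamma\qquad\text{for all }\gamma\in(0,1).
\]
\end{thm}

The test rejects $H_=$ as soon as $E_t\ge1/\gamma$. Its $p$-value at time $t$ is
$p_t=\min(1,1/\sup_{s\le t}E_s)$.

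\begin{rem}
(a) There is no conflict with Theorem~\ref{thm:no}, because $M$ depends on the null
distribution. It does so only through the current value of $\rho$.

(b) The sum in \eqref{eq:Psi} has a likelihood interpretation. Suppose that entries
and withdrawals occur at fixed times and in fixed numbers, and that this schedule
can be carried out. Integration by parts gives
\[
 \exp\Big(-\int_0^tY_k(\alpha_{1k}+\alpha_{2k})\Big)
 =S_k(t)^{Y_k(t+)}\prod_{0<s\le t}S_k(s)^{Y_k(s)-Y_k(s+)} .
\]
Under $H_=$, the likelihood is thus $\prod_iY_{k_i}(T_i)$ times a factor that is
invariant under permutations of the cause-1 labels. The conditional probability of
the observed labels is the reciprocal of $\sum w_t(B)$, taken over $B(0)=B(t)=0$.
In this sense \eqref{eq:E} is a partial likelihood ratio. As with Cox's partial
likelihood, its validity does not depend on the design that motivates it.

(c) To test $F_1^{(2)}=rF_1^{(1)}$ for a given $r>0$, multiply $w_t(B)$ by
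$r^{B(t)-B(0)}$. The proof is unchanged, now with $\alpha_{12}=r\rho\alpha_{11}$.
Inverting these tests gives a confidence sequence for a constant relative risk.
\end{rem}

\subsection{Optimality}\label{sec:opt}

Consider a sequence of models \eqref{eq:model}, indexed by $n$, on one probability
space and with the same hazards. Suppose that
\begin{equation}\label{eq:y}
 \sup_{s\le\tau}|Y_k(s)/n-y_k(s)|\toP0,\qquad k=1,2,
\end{equation}
where $y_1,y_2$ are continuous. They may be random, and they may vanish. With
$\kl(a,\tilde a)=a\log(a/\tilde a)-a+\tilde a$, the Kullback--Leibler distance from
the null hypothesis at time $t$ is
\[
 K_t=\inf_{\tilde\alpha\in\Nul_t}I_t(\tilde\alpha),\qquad
 I_t(\tilde\alpha)=\sum_{j,k}\int_0^ty_k\kl(\alpha_{jk},\tilde\alpha_{jk}).
\]

\begin{thm}\label{thm:first}
Let the hazards be positive and bounded, assume \eqref{eq:y}, and fix $t\in(0,\tau]$.
\begin{itemize}
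\item[(a)] With the forecaster \eqref{eq:Q}, both $n^{-1}\log E_t$ and
$-n^{-1}\log p_t$ converge in probability to $K_t$.
\item[(b)] Let $\tilde p$ be any sequence of $\F_t$-measurable $p$-values with
$P^{\tilde\alpha}(\tilde p\le u)\le u$ for all $u\ge0$ and $\tilde\alpha\in\Nul_t$.
Then $-n^{-1}\log\tilde p\le K_t+o_p(1)$.
\item[(c)] Let $y_1,y_2>0$ on an interval $[u,v]\subseteq[0,t]$. Then $K_t>0$ if
$\mathrm dF_1^{(2)}/\mathrm dF_1^{(1)}$ is not almost everywhere constant on
$[u,v]$. If $u=0$, it suffices that the two CIFs differ somewhere on $[0,v]$.
\end{itemize}
\end{thm}

Thus a single test is Bahadur optimal at every time and against all of these
alternatives. The competitors in (b) may know the design, the alternative and the
time of analysis. They include the Gray, Kolmogorov--Smirnov and Cram\'er--von
Mises statistics under any calibration that is valid in finite samples.

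In regular designs the error $o_p(n)$ can be made much more precise. Let $Q^\circ$
belong to the true label probabilities
$q_k^\circ=Y_k\alpha_{1k}/(Y_1\alpha_{11}+Y_2\alpha_{12})$, with $0/0=1/2$. The
\emph{regret} of a forecaster is $R_t=\log(Q_t^\circ/Q_t)$.

\begin{thm}\label{thm:second}
Let the hazards be bounded and bounded away from zero. Suppose that
$\sup_s|Y_k(s)-ny_k(s)|=O_p(\sqrt n)$ for deterministic, positive Lipschitz
functions $y_k$ on $[0,\tau]$. Fix $t\in(0,\tau]$. Then there is
$\alpha^*\in\Nul_t$ with $I_t(\alpha^*)=K_t$ such that, for every forecaster,
\begin{equation}\label{eq:second}
 \log E_t\ \ge\ \ell_t(\alpha^*)-R_t-\tfrac12\log n-O_p(1).
\end{equation}
On the other hand, every e-process $\tilde E$ satisfies
$P(\log\tilde E_t>\ell_t(\alpha^*)+x)\le e^{-x}$ for $x>0$.
\end{thm}

The term $\frac12\log n$ cannot be reduced in general, even if the label
probabilities are known. Let $\tau=1$ and $Y_1=Y_2=n/2$ for even $n$, with the
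natural filtration. For $s\in[\frac12,1]$, let $P_s$ be the law with hazards
\begin{equation}\label{eq:family}
 \alpha_{11}=\tfrac32,\quad\alpha_{12}=\tfrac12,\quad
 \alpha_{21}=1+\beta_s,\quad\alpha_{22}=1-\beta_s,\qquad
 \beta_s(u)=\tfrac12(1-e^{s-u}).
\end{equation}
All of these laws have $q^\circ=(\frac34,\frac14)$.

\begin{thm}\label{thm:sharp}
Under $P_s$ and at time $t=s$, Theorem~\ref{thm:second} holds with
$\alpha^*\equiv1$. For every sequence of e-processes $\tilde E$ and every
$x_n\to\infty$,
\[
 \int_{1/2}^1P_s\big(\log\tilde E_s\ge\ell_s(\alpha^*)-\tfrac12\log n+x_n\big)\dd s\longrightarrow0 .
\]
\end{thm}

\begin{rem}
Of the four unknown hazards, only the ratio $\alpha_{11}/\alpha_{12}$ has to be
learned. Suppose that it is an unknown constant, and let $Q$ be the Bayes mixture
over its logarithm with a continuous positive prior density. The log-likelihood of
the labels has first derivative $O_p(\sqrt n)$ at the true value and second
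derivative $O_p(n)$ uniformly. Integrating over a window of width $n^{-1/2}$ gives
$R_t\le\frac12\log n+O_p(1)$. The total loss in \eqref{eq:second} is then at most
$\log n+O_p(1)$, although three hazards remain unspecified and need not be
continuous. By Theorem~\ref{thm:valid}, a wrong working model does not affect validity.
\end{rem}

\section{Examples}

\paragraph{Complete data.}
Let $n=n_1+n_2$ individuals be observed without censoring or truncation. Let
$G_k(s)=n_k-N_{1k}(s-)$ be the subdistribution risk set of Gray (1988), which
retains those who failed from cause~2. Put $g_k=G_k(t+)$ and $m=n-g_1-g_2$. There
are $\binom mi$ relabellings with $B(t)=0$ that give label~1 to $i$ of the $m$
cause-1 events. Each has weight $(g_1+i)!\,(g_2+m-i)!/(n_1!\,n_2!)$. The beta
integral and the binomial theorem give
\[
 \frac{c_t(0)}{n+1}=\frac{n!\,g_1!\,g_2!}{n_1!\,n_2!\,(g_1+g_2+1)!}
 =\frac1{g_1+g_2+1}\prod_{\substack{T_i\le t\\ \text{cause }1}}
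 \frac{G_1(T_i)+G_2(T_i)}{G_{k_i}(T_i)} .
\]
The product is the reciprocal of the null partial likelihood of Fine and Gray
(1999). With censoring, the $G_k$ are no longer observable and are usually
estimated by weighting. The recursion for $c_t$ needs no such estimate.

\paragraph{Late entry.}
Suppose that nobody is at risk before some time $u>0$, so that neither CIF is
identified. Then $E_t=1$ for $t<u$, and the test is still valid. Suppose also that
\eqref{eq:y} holds and that $y_1,y_2$ are both positive on some later interval. For
positive constant hazards, $\mathrm dF_1^{(2)}/\mathrm dF_1^{(1)}$ is proportional
to $1/\rho$. By Theorem~\ref{thm:first}, the test with forecaster \eqref{eq:Q} is
consistent whenever the two all-cause hazards differ. This includes the case
$\alpha_{11}=\alpha_{12}$, in which the cause-specific comparison has nothing to detect.

\section{Conclusion and Discussion}

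Equality of two CIFs can be tested in finite samples under the same assumption as
equality of two hazards, namely the multiplicative intensity model. A single test
supermartingale does not suffice, but a family indexed by the current survival
ratio does. The resulting test needs no resampling and no estimate of the
censoring or truncation distribution. It is optimal in the senses and under the
conditions of Theorems~\ref{thm:first}--\ref{thm:sharp}.

The results have limits. The test is conservative, and we make no claim of Pitman
efficiency. At a single analysis and a conventional level, it may be less powerful
than a well-calibrated bootstrap test; we have not studied this by simulation.
Monitoring refers to the time scale of the hazards, and calendar-time monitoring
with staggered entry is not covered. Tied event times are also excluded.

\section{Appendix}

We begin with three auxiliary results, which identify the growth rate of $\Psi_t$.
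Throughout, $c$ and $C$ are positive constants. Put $\lambda_{jk}=y_k\alpha_{jk}$
and $\lambda_1=\lambda_{11}+\lambda_{12}$. For a Lipschitz function $b$ on $[0,t]$ let
\[
 z_1=y_1+b,\quad z_2=y_2-b,\quad m_1=\lambda_{11}-b',\quad m_2=\lambda_{12}+b' .
\]
These are the scaled risk sets and cause-1 event rates along a relabelling
$B\approx nb$. Call $b$ \emph{feasible} if $b(t)=0$ and $z_k,m_k\ge0$. For such $b$ define
\[
 D(b)=\int_0^td_b,\qquad
 d_b=\sum_k\Big\{\lambda_{2k}\log\frac{z_k}{y_k}+m_k\log\frac{z_k}{m_k}
 +\lambda_{1k}\log\alpha_{1k}\Big\},
\]
where a term with a vanishing coefficient is zero. The integrand is bounded above,
is concave in $(b,b')$, and vanishes where $b=b'=0$.

\begin{lemma}\label{lem:ode}
Let $y_1,y_2$ be positive and Lipschitz on $[0,t]$, and let the hazards be bounded
and bounded away from zero. Then there are $\alpha^*\in\Nul_t$ and a feasible $b$
with $z_1,z_2>0$ on $[0,t]$ such that, almost everywhere,
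\begin{equation}\label{eq:match}
 z_k\alpha^*_{1k}=m_k,\qquad z_k\alpha^*_{2k}=\lambda_{2k},\qquad k=1,2 .
\end{equation}
Moreover, $D(b)=I_t(\alpha^*)$.
\end{lemma}

\begin{proof}
For $\varepsilon\in(0,1)$ put $\hat z_k=z_k\vee\varepsilon$ and
$p=\hat z_1/(\hat z_1+e^\theta\hat z_2)$. Consider the system
\[
 b'=\lambda_{11}-\lambda_1p,\qquad
 \theta'=\frac{\lambda_{22}+\lambda_1(1-p)}{\hat z_2}-\frac{\lambda_{21}+\lambda_1p}{\hat z_1},
 \qquad\theta(0)=0 .
\]
Its right-hand side is bounded, measurable in time and uniformly Lipschitz in
$(b,\theta)$. The solution therefore exists on $[0,t]$ and depends continuously on
$b(0)$. As $|b'|\le\lambda_1$, the intermediate value theorem gives a solution with
$b(t)=0$. For this solution, $b$ and $\hat z_k$ are bounded and Lipschitz uniformly
in $\varepsilon$. The constants below do not depend on $\varepsilon$ either.

Where $b\ge0$, we have $\hat z_1\ge y_1\ge c$ and $b/\hat z_2\ge y_2/\hat z_2-1$.
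The case $b\le0$ is symmetric. Hence
\[
 b\theta'\ge c\,(1/\hat z_1+1/\hat z_2)-C .
\]
Next, $\theta=\log(\hat z_1/\hat z_2)-\logit p$ and $b'=\lambda_1(r-p)$, where
$r=\lambda_{11}/\lambda_1$ is bounded away from $0$ and $1$. Since
$(\logit r-\logit p)(r-p)\ge0$,
\[
 \theta b'\ge-C\,(1+|\log\hat z_1|+|\log\hat z_2|).
\]
Now $\int_0^t(b\theta'+\theta b')=b(t)\theta(t)-b(0)\theta(0)=0$, and the reciprocals
absorb the logarithms. It follows that $\int_0^t1/\hat z_k\le C$. If $\hat z_k$ took
the value $\varepsilon$, this integral would be at least
$\int_0^{t/2}(\varepsilon+Cu)^{-1}\dd u$, which is unbounded as $\varepsilon\to0$.
Thus $\hat z_k=z_k>\varepsilon$ on $[0,t]$ for small $\varepsilon$.

Fix such an $\varepsilon$ and define $\alpha^*$ by \eqref{eq:match}, where
$m_1=\lambda_1p$ and $m_2=\lambda_1(1-p)$. These hazards are bounded and bounded
away from zero. They satisfy $\alpha^*_{12}=e^\theta\alpha^*_{11}$ and
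$\theta'=\alpha^*_{12}+\alpha^*_{22}-\alpha^*_{11}-\alpha^*_{21}$. By
\eqref{eq:null}, $\alpha^*\in\Nul_t$. Finally,
\[
 \sum_{j,k}(y_k\alpha^*_{jk}-\lambda_{jk})=b\theta',\qquad
 \sum_k\lambda_{1k}\log\alpha^*_{1k}=\sum_km_k\log\alpha^*_{1k}-b'\theta .
\]
Therefore $I_t(\alpha^*)=D(b)+\int_0^t(b\theta)'=D(b)$.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $y_1,y_2\ge0$ be continuous and the hazards positive and bounded. For every
$\eta>0$ there are a feasible $b$ with $D(b)\ge K_t-\eta$ and numbers $h>0$ and
$\kappa\in(0,1)$ such that
\begin{itemize}
\item[(i)] $z_1\ge h$ where $b<0$, and $z_2\ge h$ where $b>0$;
\item[(ii)] $\log|b|$ is integrable on $\{b\ne0\}$;
\item[(iii)] $-\kappa\lambda_{12}\le b'\le\kappa\lambda_{11}$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose Lipschitz functions with $y_k<y_k^\varepsilon\le y_k+\varepsilon$. Apply
Lemma~\ref{lem:ode} to them and to the hazards $\alpha_{jk}\vee\varepsilon$. Denote
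the resulting function and functional by $b^\varepsilon$ and $D^\varepsilon$. For
$a<\varepsilon<1$ we have
\[
 \kl(a,\tilde a)-\kl(\varepsilon,\tilde a)\le\varepsilon(1+|\log\varepsilon|)+\varepsilon\tilde a,
 \qquad \tilde a\le2\kl(\varepsilon,\tilde a)+2\varepsilon .
\]
Consequently $K_t\le(1+2\varepsilon)D^\varepsilon(b^\varepsilon)+o(1)$ as $\varepsilon\to0$.

The $b^\varepsilon$ are uniformly Lipschitz. Along a subsequence they converge
uniformly to a feasible $b$, and their derivatives converge weakly. We claim that
$\limsup D^\varepsilon(b^\varepsilon)\le D(b)$. For the first term of the integrand,
use Fatou's lemma and the bound $y\log(z/y)\le y\log(C/y)$, which tends to zero
with $y$. The third term converges uniformly. For the second, note that
\[
 m\log(z/m)=\inf_{v\in\mathbb R}(ze^{v-1}-mv).
\]
Its integral is the infimum of $\int(ze^{v-1}-mv)$ over bounded measurable
functions $v$, and each of these integrals passes to the limit. This proves the
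claim. Hence $D(b)\ge K_t\ge0$, and $d_b$ is integrable.

Now let $b_h=\operatorname{sign}(b)(|b|-h)^+$. It is feasible and satisfies (i). On
$\{|b|\le h\}$ its integrand vanishes almost everywhere. On $\{|b|>h\}$ the $m_k$ are
unchanged, and each new $z_k$ is at least $1-h/|b|$ times the old one. Therefore
\[
 D(b_h)\ge\int_{\{|b|>h\}}d_b-C\,V(h),\qquad
 V(h)=\int_{\{|b|>h\}}\big|\log(1-h/|b|)\big| .
\]
For $x>0$, the quantity $h_0^{-1}\int_0^{h_0\wedge x}|\log(1-h/x)|\dd h$ is at most
one and tends to zero with $h_0$. By dominated convergence, the average of $V$ over
$(0,h_0)$ tends to zero. Thus $V(h)\to0$ along a sequence $h\to0$. Along it, $b_h$
satisfies (ii) and $\liminf D(b_h)\ge D(b)$, because $d_b=0$ almost everywhere on
$\{b=0\}$. Finally, $\kappa b_h$ satisfies (i)--(iii), and
$D(\kappa b_h)\ge\kappa D(b_h)$ by concavity. Take $\kappa$ close to one.
\end{proof}

Let $\Ent(u,v)=u\log\frac{u+v}u+v\log\frac{u+v}v$. This function is continuous,
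concave and homogeneous of degree one on $[0,\infty)^2$.

\begin{lemma}\label{lem:count}
Under the assumptions of Lemma~\ref{lem:dual}, consider a deterministic sequence of
data sets with $Y_k/n\to y_k$ and $N_{jk}/n\to\int_0^\cdot\lambda_{jk}$ uniformly. Then
\[
 \liminf_{n\to\infty}n^{-1}\log c_t(0)\ge K_t+\int_0^t\Ent(\lambda_{11},\lambda_{12}).
\]
\end{lemma}

\begin{proof}
Take $b$ and $h$ from Lemma~\ref{lem:dual}. It suffices to prove the lower bound
$\int_0^tg$, where
\[
 g=d_b+\Ent(\lambda_{11},\lambda_{12})
 =\Ent(m_1,m_2)+\sum_k\big\{(m_k+\lambda_{2k})\log z_k-(\lambda_{1k}+\lambda_{2k})\log y_k\big\}.
\]
Fix $0<\delta<h/20$ and $0<\omega<\delta/10$. Partition $[0,t]$ into finitely many
cells on which $y_1,y_2,b$ and $\int_0^\cdot\lambda_1$ oscillate by at most $\omega$.
Call a cell \emph{regular} if $z_1,z_2\ge\delta$ on its closure, and \emph{singular}
otherwise.

We count only relabellings with $B=\lfloor nb\rfloor$ at the partition points. They
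end at $B(t)=0$, and their weights factorize over the cells. Suppose that a cell $J$
contains $n_{kJ}$ cause-1 events of group $k$. By (iii), the prescribed increment
$\Delta$ of $B$ over $J$ satisfies $-n_{2J}\le\Delta\le n_{1J}$ for large $n$.

\emph{Regular cells.} Give label~1 to any $n_{1J}-\Delta$ of the cause-1 events and
label~2 to the others. Every such choice produces the increment $\Delta$ and has
$|B/n-b|\le2\omega+o(1)$ on $J$. For large $n$ we get
\[
 Z_l/n\ge(1-5\omega/\delta)\sup_Jz_l>0,\qquad Y_k/n\le\inf_Jy_k+2\omega ,
\]
and likewise for right-hand limits, so the constraints on $B$ hold. By Stirling's
formula and concavity, the number of choices is at least
$\exp\{n\int_J\Ent(m_1,m_2)-o(n)\}$. Each choice gives label $l$ to
$n\int_J(m_l+\lambda_{2l})+o(n)$ events. Also,
$\lambda_{jk}\log(1+2\omega/y_k)\le C\omega$. The total weight of the cell is
therefore at least
\[
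 \exp\Big\{n\int_Jg-Cn|J|\,\omega/\delta-o(n)\Big\}.
\]

\emph{Singular cells.} Here $z_k\le2\delta$ throughout $J$ for some $k$. By (i),
$|b|\le2\delta$ and $y_k\le2\delta$ on $J$. We use a single monotone path between
the prescribed endpoints, so that $|B|\le2\delta n+1$. If it takes a positive value,
then $b>0$ at an endpoint, and (i) gives $Y_2\ge hn/2$ on $J$ for large $n$. If it
takes a negative value, then likewise $Y_1\ge hn/2$. Hence the constraints hold.

An event at which $B$ does not jump contributes a factor of at least $1-5\delta/h$.
A jump between the adjacent integers $i,i'$ contributes at least
$\max(|i|,|i'|)/n$. Indeed, for a jump from $i$ to $i+1$ the numerator is $Y_2-i$.
This is at least $|i|$ if $i<0$, and at least $hn/2-i\ge i+1$ if $i\ge0$. Downward
jumps are symmetric. Comparing the sum of the logarithms with the integral of
$\log|x|$, we see that the weight is at least
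\[
 \exp\Big\{-Cn|J|\,\delta/h-n\int_{J\cap\{b\ne0\}}\big|b'\log|b|\big|-o(n)\Big\}.
\]
By (ii), the sum of these integrals over all singular cells tends to zero with
$\delta$, uniformly in the partition.

It remains to bound the omitted part of $\int g$. We have
$\Ent(m_1,m_2)+\sum_km_k\log z_k\le\lambda_1\log(z_1+z_2)$ and $z_1+z_2=y_1+y_2$.
Thus $g\le C\Ent(y_1,y_2)$, which tends to zero with $\delta$ uniformly on the
singular cells. Let $n\to\infty$, then $\omega\to0$, and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:no}]
The assumptions are preserved by stopping, so it suffices to show $\E M_\tau\le1$.
Partition $[0,\tau]$ into short cells. For a cell $J=(u,v]$ with $u>0$, solve
\[
 \theta'=\alpha_{11}(e^\theta-1)+\alpha_{22}-\alpha_{21},\qquad
 \theta(u)=\log\{\alpha_{12}(u)/\alpha_{11}(u)\}
\]
on $J$. Define $\alpha^J$ on $J$ by replacing $\alpha_{12}$ with $e^\theta\alpha_{11}$.
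For a fine partition the solution exists, and $\alpha^J-\alpha$ is uniformly small on
$J$. Extend $\theta$ linearly to $[0,u]$ with $\theta(0)=0$, and keep it constant
after $v$. Outside $J$ put
\[
 (\alpha^J_{11},\alpha^J_{12},\alpha^J_{21},\alpha^J_{22})=(1,\ e^\theta,\ C_J,\ C_J+\theta'+1-e^\theta)
\]
with $C_J$ large. By \eqref{eq:null}, $\alpha^J\in\Nul_\tau$. For the first cell take
$\alpha^J\equiv1$.

Let $\bar\alpha$ equal $\alpha^J$ on each cell $J$, and define $P^{\bar\alpha}$ as in
\eqref{eq:ell}. All these laws are equivalent. By Bayes' formula, the conditional
expectation of $M_v$ given $\F_u$ is the same under $P^{\bar\alpha}$ and
$P^{\alpha^J}$, so it is at most $M_u$. Iterating gives
$\E[e^{-\ell_\tau(\bar\alpha)}M_\tau]\le1$. As the mesh tends to zero,
$\ell_\tau(\bar\alpha)\to0$ almost surely. Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
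We have $M_0=1$ because $\rho(0)=1$. Up to the constant denominator, $M_{s-}$ is the
sum of the non-negative terms $Q_{s-}c_{s-}(b)\rho(s)^b$ over $-Y_1(s)\le b\le Y_2(s)$.
Fix one such term and write $Z_1=Y_1+b\ge0$ and $Z_2=Y_2-b\ge0$. Between events it
grows at the relative rate
\begin{equation}\label{eq:drift}
 b\,(\log\rho)'=\sum_{j,k}(Y_k-Z_k)\alpha_{jk}.
\end{equation}
At an event of type $(j,k)$, and before any deletion, its contribution to $M$ is
multiplied by the predictable factor $f_{jk}$, where
\[
 f_{11}=q_1\frac{Z_1+\rho Z_2}{Y_1},\qquad
 f_{12}=q_2\frac{Z_1/\rho+Z_2}{Y_2},\qquad f_{2k}=\frac{Z_k}{Y_k}.
\]
Put $f_{jk}=0$ if $Y_k=0$. Since $\alpha_{12}=\rho\alpha_{11}$,
\[
 Y_k\alpha_{1k}f_{1k}\le q_k(Z_1\alpha_{11}+Z_2\alpha_{12}),\qquad
 Y_k\alpha_{2k}f_{2k}\le Z_k\alpha_{2k},
\]
with equality if $Y_k>0$. As $q_1+q_2=1$, the compensator of the jumps has relative rate
\[
 \sum_{j,k}Y_k\alpha_{jk}(f_{jk}-1)\le\sum_{j,k}(Z_k-Y_k)\alpha_{jk}.
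\]
The right-hand side cancels \eqref{eq:drift}. Deletions can only decrease $M$. Hence
$M$ is a sum of stochastic integrals with respect to the martingales
$N_{jk}-\int Y_k\alpha_{jk}$ and a non-increasing adapted process. Up to the $i$th
event, the integrands are bounded by a constant depending on $i$. Thus $M$ is a
non-negative local supermartingale, and so a supermartingale. Optional stopping and
Ville's maximal inequality give the remaining assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
(b) Fix $\tilde\alpha\in\Nul_t$ and write $\ell=\ell_t(\tilde\alpha)$. The martingale
part of $\ell$ has variance $O(n)$, so $\ell/n\toP I_t(\tilde\alpha)$. This limit is
bounded by a constant. For every integer $i$ and every $\varepsilon>0$,
\[
 P(\tilde p\le e^{-\ell-n\varepsilon},\ i\le\ell<i+1)
 \le e^{i+1}P^{\tilde\alpha}(\tilde p\le e^{-i-n\varepsilon})\le e^{1-n\varepsilon}.
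\]
Summing over $|i|\le Cn$ gives $-n^{-1}\log\tilde p\le I_t(\tilde\alpha)+o_p(1)$. The
vectors $(\kl(\alpha_{jk},\tilde\alpha_{jk}))_{j,k}$, $\tilde\alpha\in\Nul_t$, form a
subset of the separable space $L^1([0,t])^4$. Hence one countable subset of $\Nul_t$
yields the infimum $K_t$ for all $y$ simultaneously. Apply the bound to its first
$r$ elements and let $r\to\infty$.

(a) By Doob's inequality and \eqref{eq:y}, $N_{jk}/n\to\int_0^\cdot\lambda_{jk}$
uniformly in probability. By the subsequence principle we may assume that this
convergence and \eqref{eq:y} hold almost surely. For every $r$, Stirling's formula gives
\[
 \liminf n^{-1}\log Q_t\ge-\sum_{J\in\mathcal D_r}
 \Ent\Big(\int_{J\cap[0,t]}\lambda_{11},\int_{J\cap[0,t]}\lambda_{12}\Big).
\]
As $r\to\infty$, the right-hand side tends to $-\int_0^t\Ent(\lambda_{11},\lambda_{12})$,
by Lebesgue's differentiation theorem and bounded convergence. Since
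$\inf_x\Psi_t(x)\ge c_t(0)$, Lemma~\ref{lem:count} yields
$\liminf n^{-1}\log E_t\ge K_t$. Conversely, $\log E_t\le-\log p_t$, and part (b)
applies to $p_t$ by Theorem~\ref{thm:valid}.

(c) Suppose $K_t=0$. As $\kl(a,\tilde a)\ge(\sqrt a-\sqrt{\tilde a})^2$, there is a
sequence $\tilde\alpha\in\Nul_t$ that converges to $\alpha$ in $L^1([u,v])$ and almost
everywhere on $[u,v]$. Its survival ratios satisfy
$\tilde\rho/\tilde\rho(u)\to\rho/\rho(u)$ uniformly on $[u,v]$. Since
$\tilde\alpha_{12}=\tilde\rho\tilde\alpha_{11}$,
\[
 \frac{\mathrm dF_1^{(2)}}{\mathrm dF_1^{(1)}}=\frac{\alpha_{12}}{\rho\alpha_{11}}
 =\lim\frac{\tilde\rho(u)}{\rho(u)}\qquad\text{almost everywhere on }[u,v].
\]
The right-hand side is a constant, and it equals one if $u=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
The last assertion is Markov's inequality for $\tilde E_te^{-\ell_t(\alpha^*)}$. By
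the definition of $R_t$, it suffices to prove \eqref{eq:second} for $Q=Q^\circ$. Take
any pair $(b,\alpha^*)$ with the properties in Lemma~\ref{lem:ode}, and let $\rho^*$ be
the survival ratio of $\alpha^*$. We bound $\Psi_t$ from below by importance sampling.

Using independent randomization, give each cause-1 event a new label $l_i$, equal to
$l$ with probability $\pi_l(T_i)$, where $\pi_l=m_l/\lambda_1$. Let $\bar N_{1l}$ count
the cause-1 events with new label $l$, and put $\bar N_{2l}=N_{2l}$. In the enlarged
filtration these processes have intensities
\[
 \mu_{1l}=\pi_l\,(Y_1\alpha_{11}+Y_2\alpha_{12}),\qquad\mu_{2l}=Y_l\alpha_{2l}.
\]
For an integer $a$ put $B^a=a+N_{11}-\bar N_{11}$. Given $\varepsilon>0$, Doob's
inequality provides $A$ such that, for large $n$, the event
\[
 \Omega_n=\Big\{\max_k\sup_s|Y_k(s)-ny_k(s)|\le A\sqrt n,\quad
 \sup_{s\le t}\big|B^0(s)-n\{b(s)-b(0)\}\big|\le A\sqrt n\Big\}
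\]
has probability at least $1-\varepsilon$. Let $W$ be the set of integers $a$ with
$A\sqrt n\le a-nb(0)\le(A+1)\sqrt n$. On $\Omega_n$ and for $a\in W$, we have
$B^a(t)\ge0$ and $Z_l=nz_l+O(\sqrt n)$ uniformly. In particular, $B^a$ is a
relabelling for large $n$.

By \eqref{eq:null}, $(\rho^*)^{B^a}$ starts at one and has relative growth rate
$\sum_{j,k}(Y_k-Z_k)\alpha^*_{jk}$ between events. At a cause-1 event it is multiplied
by $\alpha^*_{1l_i}/\alpha^*_{1k_i}$. With $\nu_{jl}=Z_l\alpha^*_{jl}$, this gives on
$\Omega_n$ the identity
\begin{equation}\label{eq:IS}
 \log\frac{Q_t^\circ\,w_t(B^a)\,\rho^*(t)^{B^a(t)}}{\prod\pi_{l_i}(T_i)}-\ell_t(\alpha^*)
 =\sum_{j,l}\Big\{\int_0^t\log\frac{\nu_{jl}}{\mu_{jl}}\dd\bar N_{jl}-\int_0^t(\nu_{jl}-\mu_{jl})\Big\},
\end{equation}
where the product runs over the cause-1 events in $[0,t]$.

By \eqref{eq:match}, $|\nu_{jl}/\mu_{jl}-1|\le C_A/\sqrt n$ on $\Omega_n$, uniformly in
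$a\in W$. Truncate these predictable ratios at this bound, which changes nothing on
$\Omega_n$. Since $\mu_{jl}\le Cn$, the right-hand side of \eqref{eq:IS} then becomes a
martingale with bounded variance plus a bounded term. Hence there is $C'$ such that,
for each $a\in W$, with probability at least $1-2\varepsilon$ the event $\Omega_n$ occurs
and \eqref{eq:IS} is at least $-C'$.

Now draw $a$ uniformly from $W$. By Markov's inequality, with probability at least
$1-4\varepsilon$ the data are such that this good event has conditional probability at
least $\frac12$. The denominator in \eqref{eq:IS} is the conditional probability of the
new labels, and different choices of $a$ and the labels give different paths. For
such data, therefore,
\[
 Q_t^\circ\sum_{B:\,B(t)\ge0}w_t(B)\,\rho^*(t)^{B(t)}\ge\tfrac12\,|W|\,e^{\ell_t(\alpha^*)-C'} .
\]
The left-hand side is at most $Q_t^\circ\Psi_t(x)$ for every $x\ge\rho^*(t)$. Reflecting
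the window about $nb(0)$ gives paths with $B(t)\le0$, and the same bound for every
$x\le\rho^*(t)$. Both windows contain at least $\sqrt n-1$ integers, and the
denominator in \eqref{eq:E} is at most $n+1$. This proves \eqref{eq:second}.

In particular, $n^{-1}\log E_t\ge I_t(\alpha^*)-o_p(1)$ for $Q=Q^\circ$.
Theorems~\ref{thm:valid} and~\ref{thm:first}(b) then give $I_t(\alpha^*)\le K_t$, so
equality holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We have $y_1=y_2=\frac12$, $|\beta_s|\le(e-1)/2<1$, $\beta_s(s)=0$ and
$\beta_s'=\frac12-\beta_s$. Hence $b=\beta_s/2$ and $\alpha^*\equiv1$ satisfy
\eqref{eq:match} on $[0,s]$, and the preceding proof applies to this pair.

Under $P_s$, the count $N_{21}(\frac12)$ is Poisson with mean
$\frac n2\{\frac34-\frac12e^s(1-e^{-1/2})\}$. Inverting this function gives an
$\F_{1/2}$-measurable estimator $\hat s\in[\frac12,1]$ with
$\E_s(\hat s-s)^2\le C/n$. Take a grid with spacing $A/\sqrt n$, and let $s_i$ be its
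points in $[\frac12,1]$. Let $\sigma$ be the $s_i$ nearest to $\hat s$. It is a stopping
time, and $P_{s_i}(\sigma\ne s_i)\le C/A^2$. Write $u_n(s)$ for the probability in the
theorem and $\E^*$ for expectation under $\alpha^*$. Then
\[
 1\ge\E^*\tilde E_\sigma
 =\sum_i\E_{s_i}\big[\tilde E_{s_i}e^{-\ell_{s_i}(\alpha^*)};\ \sigma=s_i\big]
 \ge\frac{e^{x_n}}{\sqrt n}\sum_i\big\{u_n(s_i)-C/A^2\big\}.
\]
Integrating over the offset of the grid yields
$\int_{1/2}^1u_n\le Ae^{-x_n}+C/A^2$. Let $n\to\infty$ and then $A\to\infty$.
\end{proof}

\end{document}
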